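\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{pacbound}{PAC-Bound 2}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Cb}{$\mathcal{C}$-bound}
\newcommand{\Areg}{\widetilde{\mathcal{A}}^{\,\delta}_{Q,S}}
\newcommand{\wh}{\widehat{w}}

\title{The PAC-Bayesian \Cb:\\ From Random Words to a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

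\begin{abstract}
Germain, Lacasse, Laviolette, Marchand and Roy bound the risk of a majority vote in terms of the empirical disagreement and joint error of its voters. We give a short, self-contained proof of this guarantee, for real-valued voters, every sample size $m$, and the exact constant $\xi(m)+m$. The known route needs a convex comparison lemma for vector-valued losses and a combinatorial identity, whose proofs use Abel--Hurwitz formulas, umbral calculus, the tree function or Cayley's formula. We use none of these tools. The PAC-Bayesian inequality comes from averaging one random word in two ways, and the constant comes from a first-moment count in a random map.
\end{abstract}

\section{Previous Work and Scope}

This paper reproves the main risk guarantee of \citet{germain15}, hereafter the \emph{source paper}. The guarantee consists of three statements: the \Cb{} (their Theorem~11), the PAC-Bayesian theorem that estimates its two ingredients jointly (their Theorem~28), and the resulting bound on the risk (their PAC-Bound~2). Earlier versions are due to \citet{lacasse06}.

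All three are proved here at full strength. The first already has a classical one-line proof, which we include and do not claim to improve. The simplification concerns the second, which carries nearly all the difficulty, and to a lesser extent the third. We do not treat aligned posteriors, sample compression or the MinCq algorithm.

\section{Introduction}

Two voters facing an example can disagree, both err, or both succeed. The \Cb{} controls the risk of a majority vote by the probabilities of these three outcomes. To compute a guarantee from data, one needs a confidence region for these probabilities that is valid for all weightings of the voters at once. The PAC-Bayesian theory \citep{mcallester99,seeger02} supplies such regions.

The source paper builds its region in three stages. A general theorem for convex functions reduces the problem to an exponential moment. An extension of a lemma of \citet{maurer04} compares this moment with that of a trinomial variable. The resulting double sum is then evaluated by an identity that \citet{lacasse10} conjectured and \citet{younsi12} derived from formulas of Abel and Hurwitz. \citet{adams24} follow the first two stages for any number of outcomes. The identity has since been reproved several times \citep{chen13,sun13,prodinger13,gessel16}.

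Our proof is organized around a word of length $m$ that records one outcome per training example. Averaged for a fixed training set, the word yields the empirical quantities that we want to control. Averaged over the training set too, it has i.i.d.\ letters, and its exponential moment is a sum of explicit weights. Each weight is the probability that the word is unchanged by a random map of its positions. The sum is therefore an expected number of invariant words, which linearity of expectation computes.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:cbound} recalls the \Cb. Section~\ref{sec:pb} gives the proof and compares it with earlier ones. The only outside facts used are the inequalities of Markov, Jensen and Cauchy--Schwarz.

\section{Basic Definitions}
\label{sec:def}

Let $D$ be a distribution on $\Xcal\times\{-1,1\}$, and let $S=\langle z_1,\dots,z_m\rangle\sim D^m$ be a training set, with $m\ge1$. The symbol $D'$ stands for any distribution of examples, and $D'=S$ means the empirical one. Let $\Hcal$ be a set of voters $f:\Xcal\to[-1,1]$, with $(f,x)\mapsto f(x)$ measurable. We write $[m]=\{1,\dots,m\}$.

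\begin{definition}
The \emph{margin} of a distribution $Q$ on $\Hcal$ is $M_Q(x,y)\eqdef\E_{f\sim Q}y f(x)$. Its first two moments under $D'$ are denoted $\mu_1$ and $\mu_2$. The \emph{risk of the majority vote} and the \emph{Gibbs risk} are
\[
R_{D'}(B_Q)\eqdef\Pr_{D'}(M_Q\le0),\qquad R_{D'}(G_Q)\eqdef\tfrac12(1-\mu_1).
\]
\end{definition}

\begin{definition}
Given a pair of voters $\theta=(f,f')$ and an example $z=(x,y)$, put $\ell=\frac12(1-yf(x))$ and $\ell'=\frac12(1-yf'(x))$, and consider the probability vector on $\{1,2,3\}$
\[
v_\theta(z)\eqdef\big(\,\ell(1-\ell')+\ell'(1-\ell),\ \ \ell\ell',\ \ (1-\ell)(1-\ell')\,\big).
\]
The \emph{disagreement}, \emph{joint error} and \emph{joint success} of $Q$ are the entries of
\[
v_Q^{D'}=\big(d_Q^{D'},e_Q^{D'},s_Q^{D'}\big)\eqdef\E_{\theta\sim Q^2}\ \E_{z\sim D'}v_\theta(z),
\qquad\text{where }Q^2=Q\otimes Q.
\]
\end{definition}

The $Q^2$-average of $v_\theta$ is $\big(\frac12(1-M_Q^2),\frac14(1-M_Q)^2,\frac14(1+M_Q)^2\big)$. Hence
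\begin{equation}\label{eq:moments}
\mu_1=1-\big(2e_Q^{D'}+d_Q^{D'}\big),\qquad \mu_2=1-2d_Q^{D'}.
\end{equation}

We set $\KL(Q\|P)=\E_Q\ln\frac{dQ}{dP}$, or $+\infty$ if the density does not exist. For probability vectors we write $\kl(q\|p)=\sum_a q(a)\ln\frac{q(a)}{p(a)}$, which is jointly convex (Appendix~\ref{app}). Finally, with $0^0=1$,
\[
\xi(m)\eqdef\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}.
\]

\section{A Bound on the Risk of the Majority Vote}
\label{sec:cbound}

The \Cb{} is usually deduced from the one-sided Chebyshev inequality, as in the source paper, or from a parametric form of it \citep{wu21}. It is also the second-moment inequality, and the proof below is the classical argument of \citet{paley32}.

\begin{theorem}[The \Cb]\label{thm:c}
Let $Q$ and $D'$ be such that $\mu_1>0$. Then
\[
R_{D'}(B_Q)\ \le\ 1-\frac{\mu_1^2}{\mu_2}
\ =\ \frac{\mathrm{Var}_{D'}(M_Q)}{\mu_2}
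\ =\ 1-\frac{\big(1-2R_{D'}(G_Q)\big)^2}{1-2d_Q^{D'}}\,.
\]
\end{theorem}
\begin{proof}
By Cauchy--Schwarz, $0<\mu_1\le\E\big[M_Q\mathbf 1_{\{M_Q>0\}}\big]\le\sqrt{\mu_2\,(1-R_{D'}(B_Q))}$. Square and rearrange. The equalities follow from the definitions and Equation~\eqref{eq:moments}.
\end{proof}

\section{From a Random Word to the PAC-Bayesian \Cb}
\label{sec:pb}

We first compute the constant (Section~\ref{sec:count}). We then obtain the confidence region (Section~\ref{sec:region}) and turn it into a bound on the risk (Section~\ref{sec:risk}).

\subsection{Counting Invariant Words}
\label{sec:count}

For a word $w\in\{1,2,3\}^m$, let $\wh(a)$ be the fraction of its positions that carry the letter $a$. The next lemma is Lacasse's identity, written as a sum over words.

\begin{lemma}\label{lem:count}
For every $m\ge1$,
\[
\sum_{w\in\{1,2,3\}^m}\ \prod_{i=1}^m\wh(w_i)\ =\ \xi(m)+m.
\]
\end{lemma}
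\begin{proof}
The words without the letter $1$, grouped by their number of $2$'s, contribute $\xi(m)$.

Draw a map $g:[m]\to[m]$ uniformly at random, and call $w$ \emph{invariant} if $w_{g(i)}=w_i$ for all $i$. The values $g(i)$ are independent, so this has probability $\prod_i\wh(w_i)$. The rest of the sum is thus the expected number of invariant words that contain the letter $1$.

Iterating $g$ leads from each point to exactly one cycle, so an invariant word is a free choice of one letter per cycle. Let $A$ and $B$ be the unions of the cycles with letters $1$ and $2$. A set is a union of cycles exactly when $g$ permutes it. We are therefore counting the ordered pairs $(A,B)$ of disjoint sets, each permuted by $g$, with $A\neq\emptyset$. For $|A|=a$, $|B|=b$ and $r=a+b$, the expected number of these pairs is
\[
\frac{m!}{a!\,b!\,(m-r)!}\cdot\frac{a!\,b!}{m^r}\ =\ \prod_{j=0}^{r-1}\Big(1-\frac jm\Big)\ \eqdef\ u_r\,.
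\]
Each $r$ arises from the $r$ choices $a=1,\dots,r$. Since $u_{r+1}=(1-\frac rm)u_r$, the total is
\[
\sum_{r=1}^m r\,u_r\ =\ m\sum_{r=1}^m(u_r-u_{r+1})\ =\ m\,(1-0)\ =\ m.\qedhere
\]
\end{proof}

\subsection{A PAC-Bayesian Theorem for $d_Q^D$, $e_Q^D$ and $s_Q^D$}
\label{sec:region}

The following is Theorem~28 of the source paper. It is stated there for any two of $d$, $e$ and $s$, the third entry being one minus their sum. Every such choice gives the divergence below.

\begin{theorem}\label{thm:pb}
Fix $D$, $\Hcal$, a prior $P$ on $\Hcal$, and $\delta\in(0,1]$. Then
\[
\Pr_{S\sim D^m}\left(\forall\,Q\text{ on }\Hcal:\ \
\kl\big(v_Q^S\,\big\|\,v_Q^D\big)\le\frac1m\Big[2\,\KL(Q\|P)+\ln\frac{\xi(m)+m}{\delta}\Big]\right)\ \ge\ 1-\delta.
\]
\end{theorem}
\begin{proof}
Given $S$ and a pair $\theta$, draw a word $w$ with independent letters $w_i\sim v_\theta(z_i)$. Put $p_\theta=\E_{z\sim D}v_\theta(z)$, and
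\[
\Phi\eqdef e^{m\,\kl(\wh\|p_\theta)}=\prod_{i=1}^m\frac{\wh(w_i)}{p_\theta(w_i)}\,,
\qquad
U(S)\eqdef\E_{\theta\sim P^2}\ \E_{w\mid\theta,S}\Phi\,.
\]

\emph{Let $S$ be random.} For each fixed $\theta$, the letters are then i.i.d.\ with law $p_\theta$, so the probability of a word is exactly the denominator of $\Phi$. Summing over the words of positive probability, Lemma~\ref{lem:count} gives $\E_S U(S)\le\xi(m)+m$. By Markov's inequality, $U(S)\le(\xi(m)+m)/\delta$ with probability at least $1-\delta$.

\emph{Now fix such an $S$.} Take any $Q$ with $\KL(Q\|P)<\infty$, the other case being trivial, and let $\rho(f,f')=\frac{dQ}{dP}(f)\frac{dQ}{dP}(f')$ be the density of $Q^2$ with respect to $P^2$. Draw $\theta\sim Q^2$ and then $w$. Under this law,
\[
\E\wh=v_Q^S,\qquad \E p_\theta=v_Q^D,\qquad \E\ln\rho=2\,\KL(Q\|P).
\]
Jensen's inequality, for $\kl$ and then for $\ln$, gives
\[
m\,\kl\big(v_Q^S\,\big\|\,v_Q^D\big)-2\,\KL(Q\|P)
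\ \le\ \E\ln\frac\Phi\rho\ \le\ \ln\E\frac\Phi\rho\ \le\ \ln U(S).
\]
The last step holds because dividing by $\rho$ turns $Q^2$ into the restriction of $P^2$ to $\{\rho>0\}$.
\end{proof}

\subsection{The Resulting Bound for the Risk of the Majority Vote}
\label{sec:risk}

Let $\Areg$ be the set of pairs $(d,e)$, with $d,e\ge0$, that satisfy
\begin{gather}
\kl\big(v_Q^S\,\big\|\,(d,e,1-d-e)\big)\le\frac1m\Big[2\,\KL(Q\|P)+\ln\frac{\xi(m)+m}{\delta}\Big],\label{eq:ball}\\
d\le2(\sqrt e-e),\label{eq:var}
\end{gather}
and $2e+d<1$. As in the source paper, a supremum over the empty set is read as $+\infty$.

\begin{pacbound}
In the setting of Theorem~\ref{thm:pb},
\[
\Pr_{S\sim D^m}\left(\forall\,Q\text{ on }\Hcal:\ \
R_D(B_Q)\le\sup_{(d,e)\in\Areg}\left[1-\frac{\big(1-(2e+d)\big)^2}{1-2d}\right]\right)\ \ge\ 1-\delta.
\]
\end{pacbound}
\begin{proof}
Use the affine coordinates $\nu_1=1-(2e+d)$ and $\nu_2=1-2d$. Since $\nu_2-\nu_1^2=4e-(2e+d)^2$, Condition~\eqref{eq:var} reads $\nu_1^2\le\nu_2$. Thus \eqref{eq:ball} and \eqref{eq:var} cut out a convex subset $\Kcal$ of the simplex, and the bound is the supremum of $1-\nu_1^2/\nu_2$ over $\Kcal\cap\{\nu_1>0\}$.

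On the event of Theorem~\ref{thm:pb}, Equation~\eqref{eq:moments} and $\mu_1^2\le\mu_2$ show that $\Kcal$ contains the true moments $(\mu_1,\mu_2)$. If $\mu_1>0$, Theorem~\ref{thm:c} concludes.

Otherwise, take $(a,b)\in\Kcal$ with $a>0$; if there is none, the bound is $+\infty$. The segment from $(a,b)$ to $(\mu_1,\mu_2)$ contains a point $(0,c)\in\Kcal$, and $c\ge0$. For $0<t\le1$, the point $(ta,\,tb+(1-t)c)$ of $\Kcal$ has $\nu_1>0$ and $\nu_1^2/\nu_2\le ta^2/b\le t$. So the supremum is $1$, which bounds any risk.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:pb} applies to any probability vectors $v_\theta(z)$. If two letters are merged, the sum over words is $\xi(m)$. This bounds any one of $d_Q^D$, $e_Q^D$ and $s_Q^D$ with that constant, which is Theorem~25 of the source paper. Their PAC-Bound~2$'$ follows too. Apply this bound for $e_Q^D$ and Theorem~\ref{thm:pb}, each with $\delta/2$, and intersect $\Kcal$ with the half-plane given by the upper bound on $e$. With probability at least $1-\delta$, we again have a convex set containing the true moments, and the last proof is unchanged.
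\end{remark}

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab} lists what has been removed from the original argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.54\linewidth}p{0.38\linewidth}}
\toprule
In the source paper & Here\\
\midrule
General theorem for two losses, extension of Maurer's lemma and its induction (Theorem~26, Lemmas~52 and~53)
& One random word, averaged in two ways\\[1mm]
Trinomial computation (Lemma~27), Younsi's theorem, and the Abel--Hurwitz formulas behind it
& The count of Lemma~\ref{lem:count}\\[1mm]
Three cases on whether the supremum is attained and on its value
& One segment in a convex set\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab}
\end{table}

\paragraph{The probabilistic step.}
Markov's inequality followed by a change of measure is the standard PAC-Bayesian scheme \citep{seeger02,maurer04}. Random rounding is also a familiar device, and the probabilities of our words are the coefficients of the convex combinations used by Maurer and in the source paper. The saving comes from rounding \emph{before} the exponential moment is formed. The application of Jensen's inequality that every such proof spends on the posterior then handles the rounding as well. No comparison lemma remains to be proved, whereas both the source paper and \citet{adams24} need one.

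\paragraph{The constant.}
The sum in Lemma~\ref{lem:count} is the normalizing constant of \citet{shtarkov87}. For binary voters whose $p_\theta$ have full support, it equals $\E_S U(S)$, so a cruder estimate of this moment would not give the theorem at full strength.

Earlier evaluations of the sum each rest on a further result or calculus. \citet{younsi12} quotes the Abel and Hurwitz formulas. \citet{sun13} uses the umbral representation of derangement polynomials. \citet{prodinger13} and \citet{gessel16} extract coefficients from series in the tree function, which \citet{kontkanen07} had used to obtain a recurrence containing the identity. \citet{chen13} combine Cayley's formula with a four-case bijection on triply rooted trees. \citet{guo21} reach single-sum formulas through a parametrized family of sums, an invariance proved by differentiation and induction, and a recurrence solved by a second induction. The proof of Lemma~\ref{lem:count} needs only that a set of size $a$ has $a!$ permutations. It never enumerates trees, because it leaves $g$ unconstrained outside $A\cup B$.

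Several of its ideas have precedents. Setting aside the words that miss one letter is the reformulation~(1.6) of \citet{chen13}, and the final telescoping sum appears in \citet{younsi12}. The link between maps of a finite set and sums of Abel type is classical \citep{francon74,pitman01}, and the tree polynomials of \citet{knuth89} enumerate maps by their number of cycles. What we add is the direct first-moment count of the pairs $(A,B)$ as a proof of the identity. We have not seen it used for this purpose, though the technique is standard for random maps.

\section{Conclusion}

The PAC-Bayesian \Cb, with its exact constant, follows from three elementary observations. The risk of the vote obeys the second-moment inequality. A word drawn from the outcomes of a pair of voters has the empirical vector as its mean frequency given the data, and has i.i.d.\ letters unconditionally. Finally, a random map of $[m]$ leaves invariant, on average, exactly $m$ of the words over three letters that contain a prescribed letter.

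\appendix
\section{Auxiliary Mathematical Results}
\label{app}

For completeness, we prove the standard form of Jensen's inequality for $\kl$, including vectors with zero entries. The conventions are $0\ln\frac0y=0$ for $y\ge0$, and $x\ln\frac x0=+\infty$ for $x>0$.

\begin{lemma}
Random probability vectors $q$ and $p$ on a finite set satisfy $\kl(\E q\,\|\E p)\le\E\kl(q\|p)$.
\end{lemma}
\begin{proof}
For all $x,y\ge0$ we have $x\ln\frac xy=\sup_{t\in\mathbb R}\,(tx-e^{t-1}y)$. Apply this to each entry, and use that a supremum of expectations is at most the expectation of the supremum.
\end{proof}

\end{document}
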